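\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lammin}{\lambda_{\min}}
\newcommand{\lammax}{\lambda_{\max}}

\title{Certificate-Coupled DCA Revisited: Case-Free Escape and a Short Proof of Progressive Global Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Nguyen's convergence and complexity theorem for the
certificate-coupled difference-of-convex algorithm on the trust-region
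subproblem. The core of the original proof is an escape estimate, obtained by
analyzing three geometric regimes. We replace that analysis by one
observation: after a multiple of the constraint is added to it, the objective
is unchanged on the sphere and affine along the negative-curvature direction.
It then suffices to contract the iterate slightly and follow a chord downhill.
We also verify Nguyen's own correction by means of a single test point, so the
theorem is proved, with its constants, for the unmodified algorithm as well.
The chord correction gives a decrease that is quadratic in the curvature rather
than cubic, which is the optimal order. With a relaxed stationarity threshold,
it lowers the bounds on corrections and DCA steps in a stage of tolerance
$\delta$ from $O(\delta^{-2})$ and $O(\delta^{-3})$ to $O(\delta^{-1})$.
\end{abstract}

\noindent\textbf{Key words.} trust-region subproblem, difference-of-convex
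algorithm, negative curvature, hidden convexity, randomized Lanczos

\medskip
\noindent\textbf{MSC codes.} 90C20, 90C26, 65K05

\section{Introduction}
\label{sec:intro}

In the trust-region subproblem (TRS), a quadratic function that need not be
convex is minimized on a ball. A stationary point solves the problem exactly
when the Hessian of the Lagrangian is positive semidefinite there. A local
method such as the difference-of-convex algorithm (DCA) of Pham Dinh and
Le Thi \cite{PL} therefore needs a way to detect negative curvature and a way
to exploit it. Nguyen \cite{N} supplies both at approximately stationary
points, using one Lanczos process for the whole run. The main result
\cite[Theorem~7.4]{N} shows that, with high probability, every accuracy stage
ends after a bounded amount of work at a point of certified global accuracy.

The difficult step in that proof is the escape from a nonglobal point. If the
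iterate is near the sphere and the negative-curvature direction is almost
tangent to it, there is little room to move in that direction. The argument in
\cite[Appendix~B]{N} distinguishes three regimes, tilts the direction in one of
them, and estimates in each the roots of a line--sphere intersection. In this
paper we prove the theorem without those regimes or root estimates. The only
external result we use is the random-start Lanczos bound, which \cite{N} also
quotes. No result of \cite{N} is assumed.

\paragraph{Contributions}
First, we prove the escape estimate by a single computation that is valid on
the whole ball (Theorem~\ref{thm:chord}). The direction is not modified, and no
bound on the step length is needed. The hypothesis is weaker, and the
conclusion stronger, than in \cite[Theorem~3.3]{N}.

Second, we give a short, case-free verification of the particular point
constructed in \cite{N} (Proposition~\ref{prop:tilt}). Either result suffices
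for the main theorem (Theorem~\ref{thm:main}), whose termination and primal
work bounds are then read off from one inequality.

Finally, the same proof gives better complexity exponents for the new
correction (Corollary~\ref{cor:sharper}).

\subsection{Relation to prior work}

The algorithm and the main theorem are due to Nguyen \cite{N}, and we keep the
notation of that paper. We also retain its elementary outer steps: the union
bound over stages, the objective-gap estimate, and the use of one stage's
certificate as the budget of the next.

Escape from exact nonglobal stationary points goes back to \cite{PL} and to
Lucidi, Palagi, and Roma \cite{LPR}. Cristofari, Dehghan Niri, and Lucidi
\cite{CDL} treat approximate stationary points of cubic models. As in \cite{N},
these constructions handle directions orthogonal to the iterate separately.

Our main device comes from work on hidden convexity. Adding the constraint to
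the objective, weighted by the least eigenvalue, gives the convex reformulation
of the TRS studied in \cite{FW,HK,WX}. Moving along an eigenvector until the
constraint is active is the associated rounding step; see \cite{HK,WK} and,
earlier, the hard-case step of Mor\'e and Sorensen \cite{MS}. We take the
Rayleigh quotient of the given direction as the weight. Convexity is then lost,
but the rounding step remains exact. What we add is that rounding a contracted
copy of the iterate yields a uniform escape estimate.

\section{Problem Setup and DCA Descent}
\label{sec:setup}

Let $A=A^\top\in\R^{n\times n}$ with $\|A\|_2\le M$, let $b\in\R^n$, and let
$r>0$. The problem is
\[
  q^\star:=\min_{x\in B_r}q(x),\qquad
  q(x):=\tfrac12x^\top Ax+b^\top x,\qquad
  B_r:=\{x:\|x\|\le r\},
\]
and $X^\star$ is its set of minimizers. Write $g(x):=Ax+b$, fix
$\rho_{\min}>0$, and put
\[
  \bar\rho:=\max\{\rho_{\min},M\},\qquad \bar L:=2M+\|b\|/r.
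\]
The normal cone $N_{B_r}(x)$ is $\{0\}$ inside the ball and
$\{\mu x:\mu\ge0\}$ on the sphere. Hence the shortest vector in
$g(x)+N_{B_r}(x)$ is
\[
  e(x):=g(x)+\lambda(x)x,\qquad
  \lambda(x):=
  \begin{cases}
    0,&\|x\|<r,\\
    \max\{0,-x^\top g(x)/r^2\},&\|x\|=r.
  \end{cases}
\]
The stationarity residual is $S(x):=\|e(x)\|$, and the shifted matrix is
$B(x):=A+\lambda(x)I$. From $0\le\lambda(x)\le\|g(x)\|/r\le M+\|b\|/r$ we get
\begin{equation}
  \|B(x)\|_2\le\bar L\qquad(x\in B_r).
  \label{eq:norm}
\end{equation}

For this problem a DCA step is the projected gradient step
$D_\rho(x):=P_{B_r}(x-g(x)/\rho)$. We use its standard descent property in the
following form.

\begin{proposition}[Descent in terms of the new residual]
\label{prop:dca}
Let $x\in B_r$, let $\rho>0$ satisfy $\lammax(A)\le\rho\le\bar\rho$, and let
$z:=D_\rho(x)$. Then
\[
  q(x)-q(z)\ge\frac{S(z)^2}{2(\bar\rho+M)}.
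\]
\end{proposition}

\begin{proof}
Put $d:=x-z$ and $H:=\rho I-A$, so that $0\preceq H\preceq(\bar\rho+M)I$.
Since $z$ is a projection, $\nu:=\rho d-g(x)$ lies in $N_{B_r}(z)$, and in
particular $\nu^\top d\le0$. Also $g(z)+\nu=Hd$. Hence
$S(z)^2\le\|Hd\|^2\le(\bar\rho+M)\,d^\top Hd$, while
\[
  q(x)-q(z)=g(z)^\top d+\tfrac12d^\top Ad
  \ge d^\top Hd+\tfrac12d^\top Ad
  =\tfrac12d^\top Hd+\tfrac\rho2\|d\|^2.\qedhere
\]
\end{proof}

\section{Structural Certificates and Case-Free Escape}
\label{sec:escape}

\subsection{The Lagrangian expansion}

The escape estimates and the global certificate all follow from one classical
identity.

\begin{lemma}[Expansion at a feasible point]
\label{lem:expansion}
For $x\in B_r$ and $y\in\R^n$,
\begin{equation}
  q(y)-q(x)=e(x)^\top(y-x)+\tfrac12(y-x)^\top B(x)(y-x)
  +\tfrac12\lambda(x)\bigl(r^2-\|y\|^2\bigr).
  \label{eq:expansion}
\end{equation}
\end{lemma}

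\begin{proof}
At $y=x$, the quadratic $y\mapsto q(y)-\frac12\lambda(x)(r^2-\|y\|^2)$ has
value $q(x)$, gradient $e(x)$, and Hessian $B(x)$. Apply Taylor's formula.
\end{proof}

For the rest of this section, assume that
\begin{equation}
  x\in B_r,\qquad \|v\|=1,\qquad v^\top B(x)v\le-\kappa<0.
  \label{eq:witness}
\end{equation}
By \eqref{eq:norm}, this forces $\kappa\le\bar L$.

\subsection{Escape along a chord}

Set
\[
  \theta:=v^\top Av,\qquad s:=\frac{\kappa}{4\bar L},\qquad z:=(1-s)x,
\]
and choose the sign of $v$ so that $v^\top(g(z)-\theta z)\le0$. The
\emph{chord correction} is the point at which the ray from $z$ in the direction
$v$ meets the sphere:
\[
  x^+:=z+tv,\qquad t:=\sqrt{(z^\top v)^2+r^2-\|z\|^2}-z^\top v\ \ge0.
\]
Given $g(x)$ and $\theta$, it requires no product with $A$, because
$g(z)=(1-s)g(x)+sb$.

\begin{theorem}[Chord escape]
\label{thm:chord}
If \eqref{eq:witness} holds and $S(x)\le\kappa r/2$, then the chord correction
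satisfies
\[
  q(x)-q(x^+)\ge\frac{\kappa^2r^2}{16\bar L}.
\]
\end{theorem}

\begin{proof}
Let $f(y):=q(y)+\frac\theta2(r^2-\|y\|^2)$. This function equals $q$ on the
sphere. It is affine on the line $z+\R v$, since $v^\top(A-\theta I)v=0$, and
its slope there is $v^\top(g(z)-\theta z)\le0$. Hence $q(x^+)=f(x^+)\le f(z)$.

Now apply \eqref{eq:expansion} with $y=z$. Since $\theta+\lambda(x)\le-\kappa$
and $r^2-\|z\|^2\ge(2s-s^2)r^2$,
\begin{align*}
  f(z)-q(x)
  &=-s\,e(x)^\top x+\frac{s^2}{2}x^\top B(x)x
    +\frac{\theta+\lambda(x)}{2}\bigl(r^2-\|z\|^2\bigr)\\
  &\le\Bigl(\frac{s\kappa}{2}+\frac{s^2\bar L}{2}-s\kappa
    +\frac{s^2\kappa}{2}\Bigr)r^2
  \le\Bigl(s^2\bar L-\frac{s\kappa}{2}\Bigr)r^2
  =-\frac{\kappa^2r^2}{16\bar L}.\qedhere
\end{align*}
\end{proof}

Put $\alpha:=\kappa/(32\bar L)\le1/32$. The decrease in
Theorem~\ref{thm:chord} equals $2\kappa\alpha r^2$. In particular,
\begin{equation}
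  S(x)\le\tfrac4{27}\kappa\alpha r
  \quad\Longrightarrow\quad
  q(x)-q(x^+)\ge\tfrac4{27}\kappa\alpha^2r^2.
  \label{eq:escape}
\end{equation}
This is the estimate of \cite[Theorem~3.3]{N}. Apart from feasibility, it is
the only property of $x^+$ that the main theorem uses.

\subsection{The original correction}

We next prove \eqref{eq:escape} for the point used in \cite{N}. Choose the sign
of $v$ so that $c:=x^\top v/r\ge0$, and let $h:=\sqrt{r^2-\|x\|^2}$. Put
$\sigma:=2\alpha$ if $\max\{h/r,c\}<\alpha$, and $\sigma:=0$ otherwise. All
that matters about this choice is
\begin{equation}
  0\le\sigma\le2\alpha,\qquad \max\{h/r,\,c,\,\sigma\}\ge\alpha.
  \label{eq:sigma}
\end{equation}
Let $w:=v+\sigma x/r$, so that $\frac78\le\|w\|\le\frac98$. The \emph{tilted
correction} $x^+=x+tw$ is an intersection of the line $x+\R w$ with the sphere
for which $|t|$ is largest.

\begin{proposition}[Tilted escape]
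\label{prop:tilt}
Under \eqref{eq:witness}, the tilted correction satisfies \eqref{eq:escape}.
\end{proposition}

\begin{proof}
Consider the test point $y:=x-\alpha rw=\gamma x-\alpha rv$, where
$\gamma:=1-\alpha\sigma\in[\frac12,1]$. Using
$\gamma^2\|x\|^2\le\min\{\|x\|^2,\gamma r^2\}$ and then \eqref{eq:sigma}, we
find
\[
  r^2-\|y\|^2\ge\max\{h^2,\alpha\sigma r^2\}+\alpha cr^2-\alpha^2r^2\ge0.
\]
So $y$ lies between the two intersections, and therefore $|t|\ge\alpha r$. The
hypothesis of \eqref{eq:escape} now gives $S(x)\le\frac4{27}\kappa|t|$. By
\eqref{eq:norm},
$w^\top B(x)w\le-\kappa+(2\sigma+\sigma^2)\bar L\le-\kappa+8\alpha\bar L
=-\frac34\kappa$. Since $\|x^+\|=r$, identity \eqref{eq:expansion} yields
\[
  q(x)-q(x^+)\ge\tfrac38\kappa t^2-\tfrac98S(x)|t|
  \ge\tfrac5{24}\kappa t^2\ge\tfrac4{27}\kappa\alpha^2r^2.\qedhere
\]
\end{proof}

\section{Spectral Certification and the Algorithm}
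\label{sec:algorithm}

\subsection{Ritz values from one random start}

Let $q_1$ be uniformly distributed on the unit sphere, and let
$\Kcal^{(j)}:=\operatorname{span}\{q_1,Aq_1,\dots,A^{j-1}q_1\}$. Write
$\theta_j^-$ and $\theta_j^+$ for the minimum and maximum of $v^\top Av$ over
unit vectors $v\in\Kcal^{(j)}$, and $v_j^-$ for a minimizer. In exact
arithmetic the Lanczos process provides these quantities with one product with
$A$ per order. After a breakdown the spaces stop growing, and further orders
cost nothing.

The following consequence of the analysis of Kuczy\'nski and Wo\'zniakowski
\cite{KW} is \cite[Lemma~2]{ROW}.

\begin{theorem}[Random-start Lanczos bound]
\label{thm:lanczos}
Let $A=A^\top$, $\|A\|_2\le M$, $\epsilon>0$, and $0<\eta<1$. For
\[
  j=\min\Bigl\{n,\ 1+\Bigl\lceil\tfrac12\log(2.75n/\eta^2)
  \sqrt{M/\epsilon}\,\Bigr\rceil\Bigr\},
\]
we have $\theta_j^-\le\lammin(A)+\epsilon/2$ with probability at least
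$1-\eta$.
\end{theorem}

\subsection{The progressive method}

Fix $\beta,p\in(0,1)$ and $0<\delta_0\le M$. For $m\ge0$ define
\begin{gather*}
  \delta_m:=\delta_0\beta^m,\qquad p_m:=\frac{p}{2^{m+1}},\qquad
  J_m:=\min\Bigl\{n,\ 1+\Bigl\lceil\tfrac12\log(11n/p_m^2)
  \sqrt{2M/\delta_m}\,\Bigr\rceil\Bigr\},\\
  \alpha_m:=\frac{3\delta_m}{128\bar L},\qquad
  \tau_m:=\frac{\delta_m\alpha_mr}{9}=\frac{\delta_m^2r}{384\bar L},\qquad
  \Delta_m:=\frac{\delta_m\alpha_m^2r^2}{9}
  =\frac{\delta_m^3r^2}{(128\bar L)^2}.
\end{gather*}
In \cite{N}, $\alpha_m$ is capped at $1/16$, $\tau_m$ is capped at the
first-order tolerance $\varepsilon_m=r\delta_m$, and the work bounds require
$\delta_m\le8\bar L/3$. Because $\delta_m\le M\le\bar L/2$, both caps are
inactive and the requirement always holds. With its nested loops written as one
list of rules, \cite[Algorithm~1]{N} reads as follows.

\begin{algo}[Certificate-coupled DCA]
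\label{alg:main}
Draw $q_1$ once. Start with $x=x_{-1}\in B_r$, $j=1$, and $U_{-1}=M$. In stage
$m=0,1,\dots$, set $\rho_m:=\max\{\rho_{\min},U_{m-1}\}$ and repeatedly apply
the first rule whose condition holds.
\begin{enumerate}
  \item[(D)] If $S(x)>\tau_m$, replace $x$ by $D_{\rho_m}(x)$.
  \item[(E)] If $\theta_j^-+\lambda(x)\le-3\delta_m/4$, replace $x$ by its
  correction $x^+$ for $v=v_j^-$ and $\kappa=3\delta_m/4$.
  \item[(K)] If $j<J_m$, increase $j$ by one.
  \item[(T)] Otherwise output $x_m:=x$, set
  $U_m:=\min\{U_{m-1},\theta_{J_m}^++\delta_m/4\}$, and end the stage.
\end{enumerate}
\end{algo}

The state $S(x)\le\tau_m$ is called \emph{Certificate Lock} in \cite{N}. A DCA
step is \emph{far} if the point it produces still has residual above $\tau_m$.
Let $N_{{\rm DCA},m}$, $N_{{\rm far},m}$, and $N_{E,m}$ count the DCA steps, far
steps, and corrections in stage $m$.

\section{Progressive Certification and Complexity}
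\label{sec:main}

\subsection{Main result}

\begin{theorem}[{Nguyen \cite[Theorem~7.4]{N}}]
\label{thm:main}
Run Algorithm~\ref{alg:main} with either the chord or the tilted correction.
There is an event of probability at least $1-p$ on which all of the following
hold for every stage $m$.
\begin{enumerate}
  \item We have $\rho_m\ge\lammax(A)$, and the stage consists of finitely many
  steps.
  \item Each correction is feasible and lowers $q$ by at least
  $\delta_m\alpha_m^2r^2/9$; this holds for every $q_1$. The output obeys
  \[
    S(x_m)\le r\delta_m,\qquad
    \lammin(A)+\lambda(x_m)>-\delta_m,\qquad
    0\le q(x_m)-q^\star\le4r^2\delta_m.
  \]
  \item As $m\to\infty$, $q(x_m)\to q^\star$ and $\dist(x_m,X^\star)\to0$.
  \item Stages $0,\dots,m$ together take at most $J_m$ Krylov steps, which use
  at most $J_m+O(1)$ products with $A$. Moreover, $N_{E,m}=O(\delta_m^{-2})$
  and $N_{{\rm far},m}=O(\delta_m^{-3})$. Explicitly, for $m\ge1$,
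  \[
    N_{E,m}\le\frac{4(128\bar L)^2}{\beta\delta_m^2},\qquad
    N_{{\rm far},m}\le\frac{8(384\bar L)^2(\bar\rho+M)}{\beta\delta_m^3}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
The matrices $A$ and $-A$ have the same Krylov spaces. Apply
Theorem~\ref{thm:lanczos} to both, with $\epsilon=\delta_m/2$ and $\eta=p_m/2$.
Since $\sum_mp_m=p$, with probability at least $1-p$ we have
\begin{equation}
  \lammin(A)\ge\theta_{J_m}^--\frac{\delta_m}{4},\qquad
  \lammax(A)\le\theta_{J_m}^++\frac{\delta_m}{4}
  \qquad\text{for all }m.
  \label{eq:event}
\end{equation}
Randomness enters only through these two spectral bounds, which we now assume.

\emph{Termination.}
Each $U_{m-1}$ is a minimum of upper bounds for $\lammax(A)$, one of which is
$M$. Hence $\lammax(A)\le\rho_m\le\bar\rho$, and Proposition~\ref{prop:dca}
applies to every DCA step. Whenever (E) is used, \eqref{eq:witness} holds with
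$\kappa=3\delta_m/4$, so that $\alpha=\alpha_m$ and
$S(x)\le\tau_m=\frac4{27}\kappa\alpha r$. The correction lies on the sphere,
and by \eqref{eq:escape} it lowers $q$ by at least $\Delta_m$, whether or not
\eqref{eq:event} holds. No step increases $q$, so at every moment of stage $m$
the counts so far satisfy
\begin{equation}
  N_{E,m}\,\Delta_m+N_{{\rm far},m}\,\frac{\tau_m^2}{2(\bar\rho+M)}
  \le q(x_{m-1})-q^\star.
  \label{eq:budget}
\end{equation}
After a DCA step that is not far, the next rule other than (K) is (E) or (T).
Thus $N_{{\rm DCA},m}\le N_{{\rm far},m}+N_{E,m}+1$. Finally, $j$ is never reset
and $J_0\le J_1\le\cdots$, so $j\le J_m$ throughout stages $0,\dots,m$. This
proves item~1, the first claim of item~2, and the Krylov bounds of item~4.

\emph{Certification.}
Rule (T) is reached only when $S(x_m)\le\tau_m\le r\delta_m$, $j=J_m$, and
$\theta_{J_m}^-+\lambda(x_m)>-3\delta_m/4$. By \eqref{eq:event},
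$\lammin(A)+\lambda(x_m)>-\delta_m$. Take $x=x_m$ and $y\in X^\star$ in
\eqref{eq:expansion}. The last term there is nonnegative and
$\|y-x_m\|\le2r$, so
\[
  0\le q(x_m)-q^\star\le2rS(x_m)+2r^2\delta_m\le4r^2\delta_m.
\]
This completes item~2 and shows that $q(x_m)\to q^\star$. Every cluster point
of $(x_m)$ is therefore in $X^\star$, and compactness of $B_r$ gives item~3.

\emph{Counts.}
For $m\ge1$, item~2 bounds the right side of \eqref{eq:budget} by
$4r^2\delta_m/\beta$. Inserting the values of $\Delta_m$ and $\tau_m$ completes
item~4.
\end{proof}

The explicit bound on $N_{E,m}$ is that of \cite[Corollary~7.3]{N}. The bound on
$N_{{\rm far},m}$ is smaller than the one there by the factor
$(\bar\rho+M)/\rho_{\min}$.

\subsection{Sharper bounds for the chord correction}

So far Theorem~\ref{thm:chord} has been used only through its weak form
\eqref{eq:escape}.

\begin{corollary}[Improved stage complexity]
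\label{cor:sharper}
Use the chord correction, and replace $\tau_m$ by any threshold in
$(0,3r\delta_m/8]$. On the event \eqref{eq:event}, items~1--3 and the Krylov
bounds of Theorem~\ref{thm:main} remain true, and
\[
  N_{E,m}\le\frac{114\,\bar L}{\beta\delta_m}\qquad(m\ge1).
\]
For the threshold $3r\delta_m/8$ we also have
$N_{{\rm far},m}\le57(\bar\rho+M)/(\beta\delta_m)$ for $m\ge1$, and hence
$N_{{\rm DCA},m}=O(\delta_m^{-1})$.
\end{corollary}

\begin{proof}
With $\kappa=3\delta_m/4$, the threshold is at most $\kappa r/2\le r\delta_m$.
By Theorem~\ref{thm:chord}, the preceding proof applies with $\Delta_m$
replaced by the larger number $9\delta_m^2r^2/(256\bar L)$. Inequality
\eqref{eq:budget} then gives the two bounds, with constants $1024/9<114$ and
$512/9<57$.
\end{proof}

\begin{remark}
\label{rem:sharp}
The decrease in Theorem~\ref{thm:chord} is optimal up to a constant. Let
$0<\kappa\le M$, $A=\operatorname{diag}(M,-\kappa)$, $b=(-Mr,0)^\top$,
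$x=(r,0)^\top$, and $v=(0,1)^\top$. Then $g(x)=0$, $\bar L=3M$, and
\eqref{eq:witness} holds. For $y\in B_r$ and $u:=r-y_1$ we have
$y_2^2\le2ru$, so
\[
  q(x)-q(y)=\frac\kappa2y_2^2-\frac M2u^2
  \le\kappa ru-\frac M2u^2\le\frac{3\kappa^2r^2}{2\bar L}.
\]
In this example the tilted correction has $|y_2|\le4\alpha r$ and gains at most
$8\kappa\alpha^2r^2$. Its cubic dependence on $\kappa$ is thus a feature of
that point and cannot be removed by a finer analysis.
\end{remark}

\section{Discussion and Conclusions}
\label{sec:discussion}

The guarantees of certificate-coupled DCA follow from the descent property of
projected gradient steps, the Lanczos bound, and the expansion
\eqref{eq:expansion}. Evaluated at a minimizer, the expansion gives the global
certificate. Evaluated at $(1-s)x$, it gives the escape estimate: apart from
the residual term, contraction costs $O(s^2)$, while the slack it creates is
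worth a decrease of order $\kappa s$. The angle between the iterate and the
direction does not enter this comparison, so the near-orthogonal regime needs
no separate treatment.

The analysis assumes exact arithmetic, and we have not compared the two
corrections numerically. Corollary~\ref{cor:sharper} improves the bounds for
this particular method. Accelerated methods for the convex reformulation
\cite{HK} still have the better worst-case dependence $O(\delta^{-1/2})$ on the
tolerance.

\end{document}
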